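# The cost of distant minimizers in distributed gradient methods under heavy-tailed communication noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked nodes minimize a sum of smooth strongly convex costs, and each node sees its difference from a neighbor through symmetric additive noise. Vukovic, Jakovetic, Bajovic and Kar handle infinite noise variance by passing each received difference through a bounded odd nonlinearity. We study how far such methods can be improved when the local minimizers are far apart.

Let the minimizers lie within distance $R$ of the starting point, and let the noise density decay like $|u|^{-1-\nu}$, $0<\nu<2$. Suppose both ends of each link use the same nonlinearity, and the mean squared error (MSE) stays $O(R^2)$ during the run. Then reaching MSE $\varepsilon^2$ takes $\Omega(R^{2-\nu}/\varepsilon^2)$ iterations, for all predetermined step sizes and time-varying bounded odd nonlinearities. This order is attained when $\ln^3(2R/\varepsilon)=O(R^{2-\nu})$.

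The polynomial cost disappears if the two ends of a link may take turns. With sine nonlinearities, $O(\varepsilon^{-2}\ln^{10}(2R/\varepsilon))$ iterations then suffice for every symmetric noise density, with no extra stored or transmitted variables. Both constructions are tuned to $R$ and $\varepsilon$. Constants depend on the network, the dimension, the curvature bounds and the noise law.

## 1 Introduction

In a distributed gradient method, each node combines a step along its own gradient with a step toward its neighbors' estimates. When link noise has infinite variance, a linear step toward the neighbors gives infinite MSE. Vukovic, Jakovetic, Bajovic and Kar [1] therefore apply a bounded odd function to each received difference. With gradient steps $a/(t+1)$ and consensus steps $b/(t+1)^\delta$, $1/2<\delta<1$, they prove an MSE bound $O(a^2+t^{-\gamma})$ for some $\gamma>0$.

Their result allows any distance between the local minimizers. They also observe that clipping suppresses useful information along with the noise. These two points are connected, because a large received difference may be either an outlier or a report of a distant minimizer. We ask what this ambiguity costs under the best choice of nonlinearities and step sizes.

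Call a method *link-symmetric* if, as in [1], both ends of a link use the same nonlinearity. Fix the network, the dimension, the curvature bounds and the noise law. Let $R$ bound the distance from the starting point to the local minimizers, and let $0<\varepsilon\le1\le D\le R$. We prove three results.

1. For noise of tail index $\nu\in(0,2)$, a link-symmetric method whose root mean square disagreement stays $O(D)$ needs $\Omega(R^2D^{-\nu}\varepsilon^{-2})$ iterations to reach MSE $\varepsilon^2$ (Theorem 1).
2. A schedule of rescaled arctangents attains this order when $D^{2-\nu}$ is at least of order $\ln^3(2R/\varepsilon)$ (Theorem 2). For $D=R$, the optimal cost is thus $\Theta(R^{2-\nu}/\varepsilon^2)$.
3. If one direction of a link may be switched off, a method of the same form needs only $O(\varepsilon^{-2}\ln^{10}(2R/\varepsilon))$ iterations. This holds for any symmetric noise density, with no tail or moment condition (Theorem 3).

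For comparison, the algorithm of [1] with fixed parameters needs $\Omega(R^{1/(1-\delta)})$ iterations, and this exponent exceeds two (Example 1).

We now turn to earlier work. For finite-variance link noise, two time-scale methods are studied in [2, 3], and [3] obtains the rate $O(t^{-1/2})$. Michelusi [4] gives budget bounds that display the effect of heterogeneity. Zhao and Liu study gradient tracking with inexact communication [5] and federated learning with heavy-tailed noise [6]. Receiver nonlinearities are used for consensus in [7] and for estimation in [8, 9]. Lower bounds for averaging are known for memoryless noiseless rules [10] and for channels of finite capacity [11]. Asymmetric updates are known to help in noiseless finite-time gossip [12]. We know of no earlier lower bound that couples the tail index of link noise with heterogeneity, and of no separation like that between Theorems 1 and 3.

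Several of our tools have precedents. The martingale property of the network average is standard [13]. Lemma 1 is a two-point variance bound in the spirit of [14], and its use along a trajectory resembles the thermodynamic uncertainty relations [15, 16]. The constructions use nested consensus steps as in [17], stagewise clipping as in [18], and pairwise averaging as in [19]. Alternating updates and error correction by a sine appear in the simulation of discrete computation by continuous systems [20, 21].

**Paper organization.** Section 2 gives the model, and Section 3 defines the algorithm class and the two constructions. Section 4 contains the results and proofs. Section 5 applies them to the setting of [1], and Section 6 concludes.

**Notation.** Norms are Euclidean or spectral. For $\mathbf x=(x_1,\dots,x_N)\in\mathbb R^{MN}$, let $\bar x=\frac1N\sum_ix_i$, $\mathbf J\mathbf x=\mathbf 1\otimes\bar x$ and $\tilde{\mathbf x}=\mathbf x-\mathbf J\mathbf x$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the graph, $M$, $\mu$, $L$ and the noise density, and never on $R$, $D$ or $\varepsilon$.

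## 2 Problem model and assumptions

A network of $N\ge2$ nodes solves
$$\min_{x\in\mathbb R^M}\ \sum_{i=1}^Nf_i(x),\tag{1}$$
where node $i$ knows only $f_i$ and starts from $x_i^0=0$.

**Assumption 1 (Network model).** The graph $G=(V,E)$ is fixed, undirected, simple and connected.

We write $\Omega_i$ for the neighbors of $i$, and $\lambda_2>0$ for the second smallest Laplacian eigenvalue.

**Assumption 2 (Local costs).** Each $f_i$ is $C^2$, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. Its minimizer $\theta_i$ satisfies $\|\theta_i\|\le R$, where $R\ge1$.

Let $x^\star$ solve (1). Put $\mathbf x^\star=\mathbf 1\otimes x^\star$, $F(\mathbf x)=\sum_if_i(x_i)$ and $\kappa=L/\mu$. Strong convexity gives $\|x^\star\|\le\kappa R$. A gradient step of size $\alpha\in[0,1/L]$ on $f_i$, on $F$, or on $\frac1N\sum_if_i$ is a $(1-\alpha\mu)$-Lipschitz map.

**Assumption 3 (Communication noise).** At time $t$, node $i$ receives $x_i^t-x_j^t+\xi_{ij}^t$ for each $j\in\Omega_i$. The vectors $\xi_{ij}^t$ are i.i.d. in time and independent across ordered pairs $(i,j)$. Every entry has the same even density $p$.

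We write $\xi$ for a scalar variable with density $p$. The next assumption is not used in Theorem 3.

**Assumption 4 (Tail index).** For some $\nu\in(0,2)$ and $c_-,c_+>0$,
$$c_-(1+|u|)^{-1-\nu}\le p(u)\le c_+(1+|u|)^{-1-\nu},\qquad u\in\mathbb R .$$

This covers the symmetric $\nu$-stable laws and the density used in the simulations of [1].

## 3 Proposed algorithms

A *method* is a recursion
$$x_i^{t+1}=x_i^t-\sum_{j\in\Omega_i}\Psi_{ij}^t\big(x_i^t-x_j^t+\xi_{ij}^t\big)-\alpha_t\nabla f_i(x_i^t).\tag{2}$$
Here $\alpha_t\in\mathbb R$, and each $\Psi_{ij}^t:\mathbb R\to\mathbb R$ is a bounded odd Borel function, applied entrywise. All of them are fixed in advance. The method is *link-symmetric* if $\Psi_{ij}^t=\Psi_{ji}^t$ for all links and times. The algorithm of [1] has $\Psi_{ij}^t=b(t+1)^{-\delta}\Psi$ for a single monotone $\Psi$.

The MSE and the mean squared disagreement are
$$\mathcal E_t=\mathbb E\|\mathbf x^t-\mathbf x^\star\|^2,\qquad \mathcal D_t=\mathbb E\|\tilde{\mathbf x}^t\|^2\le\mathcal E_t .$$
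Throughout, $0<\varepsilon\le1\le D\le R$ and
$$\ell=\lceil10\ln(2R/\varepsilon)\rceil .$$
In the two constructions, every step size or nonlinearity that is not specified is zero.

**Algorithm A (shrinking clipping level).** Choose $h_*\ge1$ with $\mathbb P(|\xi|\le h_*/2)\ge1/2$. Set
$$\rho=\frac D{2R},\quad q=1-\frac\rho\kappa,\quad K=\Big\lceil\frac{\kappa\ell}\rho\Big\rceil,\quad r=e^{-\lambda_2/8},$$
$$s_k=4\kappa\sqrt N\,Dr^k,\qquad h_k=\max\{3s_k,h_*\}.$$
Let $k_A\le C\ell$ be the first index with $s_{k_A}\le\varepsilon$.

Round $m=1,\dots,K$ begins with one gradient iteration of size $\rho/L$. Windows $k=0,\dots,k_A-1$ follow. Window $k$ lasts
$$n_{m,k}=\Big\lceil\frac{C_1}{\rho\varepsilon^2}\Big(q^{(K-m)/2}(s_0s_k)^{1-\nu/2}+\ell\Big)\Big\rceil\tag{3}$$
iterations, where $C_1$ is a large constant. During it, all links use $\Psi(y)=(h_k/n_{m,k})\arctan(y/h_k)$ in both directions.

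**Algorithm B (taking turns).** Choose $P_0\ge1$ such that $\mathbb E\cos(2\pi\xi/P)\ge1/2$ for all $P\ge P_0/2$. This is possible by dominated convergence. For a large constant $C_2$, set
$$n=\lceil C_2\ell^5/\varepsilon^2\rceil,\qquad W=\lceil15\ln n\rceil,\qquad \psi_P(y)=\frac P{2\pi n}\sin\frac{2\pi y}P .$$
On a link $\{i,j\}$, we say that *node $i$ rounds with period $P$* if $\Psi_{ij}=\psi_P$ and $\Psi_{ji}=0$ for $Wn$ iterations.

Let $B=8\kappa\sqrt NR$, and let $k_B\le C\ell$ be the least integer with $3^{k_B}P_0\ge2(B+P_0)$. The *pair routine* on $\{i,j\}$ has two steps.

1. Use $\Psi_{ij}=\Psi_{ji}=\frac12\psi_{P_0}$ for $(C_3\ell^2+W)n$ iterations, with the integer $C_3$ of Lemma 5.
2. For $k=0,\dots,k_B-1$, put $Q=3^{k+1}P_0$ and do the following.
   - Node $i$ rounds successively with periods $Q/4$, $Q/5$, and then $Q/(6\cdot3^a)$ for $a=0,\dots,k$.
   - Node $j$ then rounds successively with periods $Q/3^a$ for $a=0,\dots,k+1$.

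A *sweep* applies the pair routine to every link, in a fixed order. Let $\mathbf A$ be the corresponding product of exact pairwise averaging maps. These maps are orthogonal projections, so $\|\mathbf A\mathbf x\|=\|\mathbf x\|$ only if all of them fix $\mathbf x$. Connectivity then gives $\|\mathbf A-\mathbf J\|<1$. Let $S\le C\ell$ be the least positive integer with $\|\mathbf A-\mathbf J\|^SB\le\varepsilon$.

Algorithm B has $\lceil\kappa\ell\rceil$ rounds. Each consists of one gradient iteration of size $1/L$, followed by $S$ sweeps.

The idea is as follows. When both ends of a link move, noise enters their sum, and relative measurements cannot detect it. When one end stays still, the other end's displacement equals the change in their difference, so feedback can correct it. Step 1 makes a small symmetric move that puts the difference on a lattice. Step 2 removes its balanced ternary digits, and each node covers half of each digit.

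## 4 Convergence analysis

Subsection 4.1 collects three general estimates. Subsection 4.2 analyzes the averaging steps of both algorithms. Subsection 4.3 states and proves the main results.

### 4.1 Preliminaries and auxiliary results

The first lemma shows that an odd nonlinearity cannot produce a mean displacement without also producing variance.

**Lemma 1.** *Let $p$ be even and satisfy the lower bound in Assumption 4. For bounded odd $\Psi$, put $\varphi(d)=\mathbb E\Psi(d+\xi)$. Then, for all $d\in\mathbb R$,*
$$\varphi(d)^2\le\frac\nu{2c_-}(1+|d|)^\nu\operatorname{Var}\Psi(d+\xi).$$

*Proof.* The function $\omega(y)=\min\{p(y-d),p(y+d)\}$ is even, so $\int\Psi\omega=0$. Hence
$$\operatorname{Var}\Psi(d+\xi)\ge\int(\Psi-\varphi(d))^2\omega\ge\varphi(d)^2\int\omega .$$
Finally, $\int\omega\ge c_-\int(1+|d|+|y|)^{-1-\nu}dy=(2c_-/\nu)(1+|d|)^{-\nu}$. ∎

We use the maximal Azuma–Hoeffding inequality in the following form. If a real martingale starts at zero and has increments bounded by $b$, then with probability at least $1-2e^{-\ell}$ its modulus stays at most $b\sqrt{2n\ell}$ up to time $n$.

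**Lemma 2.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be $\Lambda$-Lipschitz. Let $z_{t+1}=z_t-\frac1n(\Phi(z_t)+\zeta_t)$, where the $\zeta_t$ are martingale differences with entries bounded by $b$. Let $\hat z_t$ follow the same recursion from $z_0$ with $\zeta_t=0$. With probability at least $1-2me^{-\ell}$,*
$$\max_{t\le n}\|z_t-\hat z_t\|\le e^\Lambda b\sqrt{2m\ell/n}.$$

*Proof.* With that probability, all partial sums of $\zeta_t/n$ have norm at most $b\sqrt{2m\ell/n}$. Then
$$\|z_t-\hat z_t\|\le b\sqrt{2m\ell/n}+\frac\Lambda n\sum_{s<t}\|z_s-\hat z_s\|,$$
and the discrete Gronwall inequality applies. ∎

**Lemma 3.** *Suppose a method has $0\le\alpha_t\le1/L$ and $|\Psi_{ij}^t|\le CR$, and runs for $T\le CR^2\ell^{10}/\varepsilon^2$ iterations. If an event $\mathcal B$ has probability at most $CTe^{-\ell}$, then $\mathbb E[\|\mathbf x^t-\mathbf x^\star\|^2 1_{\mathcal B}]\le C\varepsilon^2$ for all $t\le T$.*

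*Proof.* A gradient step does not increase $\|x_i-\theta_i\|$. Thus $\|\mathbf x^t-\mathbf x^\star\|\le CRT$ on every sample path. Since $e^{-\ell}\le(\varepsilon/R)^{10}$, the expectation is at most
$$CR^2T^3e^{-\ell}\le C\varepsilon^2\ell^{30}(\varepsilon/R)^2\le C\varepsilon^2 .\qquad∎$$

### 4.2 Averaging steps

In this subsection, time is counted from the start of the step under study, and the state at that moment is treated as given.

**Lemma 4 (Clipping window).** *Let Assumptions 1, 3 and 4 hold. Suppose all links use $(h/n)\arctan(y/h)$ for $n\ge N$ iterations, where $h\ge h_*$.*

*(a) From any starting point, $\bar x^t$ is a martingale and $\mathbb E\|\bar x^n-\bar x^0\|^2\le Ch^{2-\nu}/n$.*

*(b) If $\|\tilde{\mathbf x}^0\|\le h/3$, then with probability at least $1-2MNe^{-\ell}$, for all $t\le n$,*
$$\|\tilde{\mathbf x}^t\|\le r^{2t/n}\|\tilde{\mathbf x}^0\|+Ch\sqrt{\ell/n},\qquad\|\bar x^t-\bar x^0\|\le Ch\sqrt{\ell/n}.$$

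*Proof.* Put $\varphi(d)=\mathbb E[h\arctan((d+\xi)/h)]$. This function is odd, so the mean contributions of the two directions of a link cancel in $\bar x^t$. Moreover,
$$\operatorname{Var}\big(h\arctan((d+\xi)/h)\big)\le\mathbb E\min\{|\xi|,\pi h\}^2\le Ch^{2-\nu}.$$
Summing conditional variances proves (a).

For (b), note that $0\le\varphi'\le1$. For $|d|\le h/2$ we also have $\varphi'(d)\ge\frac12\mathbb P(|\xi|\le h/2)\ge\frac14$.

Consider the noiseless recursion with drift $\Phi(\mathbf x)_i=\sum_{j\in\Omega_i}\varphi(x_i-x_j)$. It preserves the average. While $\|\tilde{\mathbf x}\|\le h/3$, every entry of every difference is at most $h/2$ in modulus. In each coordinate, the recursion then multiplies by $I-\mathbf L_t/n$, where $\mathbf L_t$ is a Laplacian of $G$ with weights in $[1/4,1]$.

The nonzero eigenvalues of $\mathbf L_t$ lie in $[\lambda_2/4,N]$. So the noiseless disagreement contracts by $1-\lambda_2/(4n)\le r^{2/n}$ at every step. Now apply Lemma 2 with $\Lambda=N$ and $b=\pi Nh$. ∎

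We next study the sine nonlinearity. Fix one coordinate of $d=x_i-x_j$ and put $u=2\pi d/P$. Whether node $i$ rounds, node $j$ rounds, or both use $\psi_P/2$, evenness of $p$ gives a time-homogeneous Markov chain
$$u_{t+1}=u_t-\frac1n(c_P\sin u_t+\zeta_t),\qquad c_P=\mathbb E\cos\frac{2\pi\xi}P\in[\tfrac12,1].\tag{4}$$
The $\zeta_t$ are martingale differences with $|\zeta_t|\le2$, and $|u_{t+1}-u_t|\le1/n$.

For the rest of this subsection, assume $n\ge10^6\ell^3$ and put
$$\eta=8\sqrt{\ell/n}\le\tfrac1{100},\qquad \Delta=\sqrt{\ell(\ell^2+\ln n)/n}\le1 .$$

**Lemma 5 (Rounding).** *Let Assumption 3 hold, and let $P\ge P_0/2$.*

*(a) Suppose $|u_0|\le\pi-14\eta$ and $H\ge Wn$. With probability at least $1-2He^{-\ell}$, we have $|u_t|\le\pi$ for all $t\le H$, and $|u_H|\le16\eta$.*

*(b) Suppose both nodes use $\psi_{P_0}/2$. Let $\tau$ be the first time that $u_t$ is at distance at least $14\eta$ from $\pi+2\pi\mathbb Z$. There is an integer $C_3$, depending only on $p$ and $P_0$, such that $\mathbb P(\tau>C_3\ell^2n)\le e^{-\ell}$ for every $u_0$.*

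*Proof.* (a) Split time into windows of length $n$. By Lemma 2, outside an event of the stated probability, the chain stays within $\eta$ of the noiseless trajectory $\hat u_t$ restarted at the beginning of each window.

Let a window start at $u$ with $|u|\le\pi-14\eta$, and put $g=\min\{|u|,\pi-|u|\}$. The noiseless trajectory keeps its sign, and its modulus does not increase. Either the modulus falls by $g/2$ during the window, or it remains in $[g/2,\pi-g]$. On that interval the sine is at least $g/\pi$, so in the second case the modulus falls by at least $g/(2\pi)$. The noisy chain therefore ends the window with modulus at most
$$|u|-g/7+\eta .$$

If $g\ge14\eta$, this is at most $|u|-g/14$. Otherwise $|u|<14\eta$, and the window ends with modulus at most $15\eta$. Hence the following hold at the ends of successive windows:

- While $|u|\ge\pi/2$, the quantity $\pi-|u|$ grows by a factor of at least $15/14$.
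- While $14\eta\le|u|\le\pi/2$, the quantity $|u|$ is multiplied by at most $13/14$.
- Once $|u|\le15\eta$, this remains true.

Since $1/\eta\le\sqrt n/8$, the last state is reached within $W$ windows. Inside a window, the modulus exceeds its starting value by at most $\eta$. This proves (a).

(b) Here $\operatorname{Var}(\zeta_t\mid u_t=u)=\frac12\operatorname{Var}\sin(u+2\pi\xi/P_0)$. This function of $u$ is continuous and periodic. It is positive because $\xi$ has a density, so it is at least some $\sigma^2>0$.

Assume $\tau>0$, and let $v_t$ be $u_t$ minus the odd multiple of $\pi$ nearest to $u_0$. For $t<\tau$,
$$\mathbb E[v_{t+1}^2\mid v_t]\ge\Big(v_t+\frac{c_{P_0}}n\sin v_t\Big)^2+\frac{\sigma^2}{n^2}\ge v_t^2+\frac{\sigma^2}{n^2}.$$
Also $|v_{t\wedge\tau}|\le15\eta$. Optional stopping gives $\mathbb E\tau\le(15\eta n/\sigma)^2\le C\ell n$, uniformly in $u_0$. By Markov's inequality, a block of $\lceil2C\ell n\rceil$ steps contains the exit with conditional probability at least $1/2$. Use $2\ell$ such blocks. ∎

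By periodicity, part (a) has the following consequence.

> **(R)** Suppose a node rounds with period $P$, and initially $|d-z|\le0.45P$ for some $z\in P\mathbb Z$. Except with probability $2Wne^{-\ell}$, we have $|d-z|\le P/2$ throughout, and $|d-z|\le3\eta P$ at the end.

**Lemma 6 (Pair routine).** *Let Assumption 3 hold, and suppose every entry of $x_i-x_j$ has modulus at most $B$. The pair routine takes $H\le C\ell^2Wn$ iterations. With probability at least $1-CHe^{-\ell}$, both nodes end within $C\Delta$ of their initial midpoint, and neither moves farther than $CR$ from its initial position.*

*Proof.* Step 2 contains $O(k_B^2)$ roundings, which gives the length. By a union bound, it suffices to treat one coordinate. We work outside the exceptional events of the estimates used below, whose total probability is at most $CHe^{-\ell}$.

*Step 1.* Apply Lemma 5(b), and then Lemma 5(a) from time $\tau$, using the strong Markov property. The difference moves by at most $2P_0$. It ends within $3\eta P_0$ of some $z_0\in P_0\mathbb Z$ with $|z_0|\le B+P_0$.

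During this step, $x_i+x_j$ is a martingale with increments at most $P_0/n$. By Azuma–Hoeffding, it stays within $C\Delta$ of its initial value.

*Step 2.* Suppose level $k$ starts with $|d-z_k|\le3\eta P_0$, where $z_k\in3^kP_0\mathbb Z$. With $Q=3^{k+1}P_0$, write uniquely
$$z_k=z_{k+1}+b_kQ/3,\qquad z_{k+1}\in Q\mathbb Z,\quad b_k\in\{-1,0,1\}.$$
Assign the following targets to the roundings of this level.

| Moving node | Period | Target for $d$ | Distance from previous target, in periods |
|---|---|---|---|
| $i$ | $Q/4$ | $z_{k+1}+b_kQ/4$ | at most $1/3$ |
| $i$ | $Q/5$ | $z_{k+1}+b_kQ/5$ | at most $1/4$ |
| $i$ | $Q/6$ | $z_{k+1}+b_kQ/6$ | at most $1/5$ |
| $i$ | $Q/(6\cdot3^a)$, $1\le a\le k$ | unchanged | $0$ |
| $j$ | $Q$ | $z_{k+1}$ | at most $1/6$ |
| $j$ | $Q/3^a$, $1\le a\le k+1$ | unchanged | $0$ |

Each target is a multiple of the current period $P$, and the preceding period is at most $3P$. Inductively, each rounding therefore starts within $(1/3+9\eta)P\le0.45P$ of its target, and (R) applies.

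Let $d_0,d_1,d_2$ be the differences at the start of the level, after node $i$'s turn, and after node $j$'s turn. The turns end with periods $P_0/2$ and $P_0$. So these three numbers are within $3\eta P_0$ of
$$z_{k+1}+b_kQ/3,\qquad z_{k+1}+b_kQ/6,\qquad z_{k+1},$$
respectively. In particular, the induction continues to level $k+1$.

Only one node moves at a time. Node $i$ has thus moved by exactly $d_1-d_0$, and node $j$ by exactly $d_1-d_2$. The change in their sum satisfies
$$|2d_1-d_0-d_2|\le12\eta P_0,\tag{5}$$
however large $Q$ is. Over all levels, the sum changes by at most $Ck_B\eta\le C\Delta$.

At the end, $z_{k_B}$ is a multiple of $3^{k_B}P_0$, and
$$|z_{k_B}|\le B+P_0+\tfrac12(3^{k_B}-1)P_0<3^{k_B}P_0 .$$
Hence $z_{k_B}=0$, and the final difference is at most $3\eta P_0$ in modulus. Together with the bound on the sum, this proves the midpoint claim.

Finally, each rounding moves a node by at most one period, and all the periods add up to at most $CR$. ∎

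### 4.3 Main results

**Theorem 1 (Lower bound).** *Let Assumptions 1, 3 and 4 hold. For each $R\ge1$ there are quadratic costs satisfying Assumption 2 on which every link-symmetric method satisfies, for all $T\ge1$,*
$$\mathcal E_T\Big(32+\frac{2\nu N\lambda_2}{c_-}\sum_{t<T}\big(1+\sqrt{2\mathcal D_t}\big)^\nu\Big)\ge R^2.\tag{6}$$
*In particular, if $\mathcal D_t\le CD^2$ for $t<T$ and $\mathcal E_T\le C\varepsilon^2$, then $T\ge cR^2D^{-\nu}\varepsilon^{-2}$.*

**Theorem 2 (Matching link-symmetric method).** *Let Assumptions 1–4 hold, and let $C_1$ be sufficiently large. Algorithm A is link-symmetric and stops after*
$$T\le C\,\frac{R^2}{D^2\varepsilon^2}\big(D^{2-\nu}+\ell^3\big)$$
*iterations, with $\mathcal E_T\le C\varepsilon^2$. For all $t\le T$, it has $\mathcal D_t\le CD^2$ and $\mathcal E_t\le CR^2$.*

**Theorem 3 (Taking turns).** *Let Assumptions 1–3 hold, and let $C_2$ be sufficiently large. Algorithm B stops after*
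$$T\le C\ell^{10}/\varepsilon^2$$
*iterations, with $\mathcal E_T\le C\varepsilon^2$. For all $t\le T$, it has $\mathcal E_t\le CR^2$.*

Theorems 1 and 2 agree up to a constant in all three parameters whenever $\ell^3=O(D^{2-\nu})$. The lower bound uses a single instance, so it holds even for a method designed with full knowledge of the costs.

Theorem 3 meets the same bound on the transient error as Theorem 2 with $D=R$, and its nonlinearities are still bounded and odd. Link symmetry is the only hypothesis of Theorem 1 that it gives up.

*Proof of Theorem 1.* Let $w$ be a unit Laplacian eigenvector for $\lambda_2$. Then $\sum_iw_i=0$ and $\sum_{\{i,j\}\in E}(w_i-w_j)^2=\lambda_2$. Take
$$f_i(x)=\frac\mu2\|x-\theta_i\|^2,\qquad\theta_i=\frac R2(1+w_i)e_1,$$
where $e_1$ is the first coordinate vector. Then $x^\star=(R/2)e_1$.

Let $y_i^t$ and $U_{ij}^t$ be the first coordinates of $x_i^t$ and of $\Psi_{ij}^t(x_i^t-x_j^t+\xi_{ij}^t)$. Unrolling (2) gives
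$$y_i^T=\gamma\,\frac R2(1+w_i)-\sum_{t<T}\gamma_t\sum_{j\in\Omega_i}U_{ij}^t,\tag{7}$$
with the deterministic coefficients $\gamma_t=\prod_{s=t+1}^{T-1}(1-\mu\alpha_s)$ and $\gamma=1-\gamma_{-1}$.

Let $\varphi_{ij}^t$ and $v_{ij}^t$ be the mean and variance of $U_{ij}^t$ given the past. By link symmetry, oddness, and evenness of $p$, the variable $-U_{ji}^t$ is conditionally an independent copy of $U_{ij}^t$. Hence $U_{ij}^t+U_{ji}^t$ has conditional mean zero and variance $2v_{ij}^t$. Different links are conditionally independent. Summing (7) over $i$, we obtain
$$N\mathcal E_T\ge\mathbb E\Big(\sum_i(y_i^T-R/2)\Big)^2=\frac{(1-\gamma)^2N^2R^2}4+2\mathcal V,$$
where $\mathcal V=\sum_{t<T}\gamma_t^2\sum_{\{i,j\}\in E}\mathbb Ev_{ij}^t$. Therefore
$$|1-\gamma|R/2\le\sqrt{\mathcal E_T},\qquad \mathcal V\le N\mathcal E_T/2.\tag{8}$$

Next, multiply (7) by $w_i$, sum over $i$, and take expectations:
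$$\mathbb E\sum_iw_iy_i^T=\gamma\frac R2-\sum_{t<T}\gamma_t\sum_{\{i,j\}\in E}(w_i-w_j)\mathbb E\varphi_{ij}^t .$$
The left side has modulus at most $\sqrt{\mathcal E_T}$. With (8), this gives
$$\frac R2\le2\sqrt{\mathcal E_T}+\sum_{t<T}\sum_{\{i,j\}\in E}|\gamma_t|\,|w_i-w_j|\,\mathbb E|\varphi_{ij}^t|.\tag{9}$$

We have $|y_i^t-y_j^t|\le\sqrt2\|\tilde{\mathbf x}^t\|$ and $\nu<2$. So $\mathbb E(1+|y_i^t-y_j^t|)^\nu\le(1+\sqrt{2\mathcal D_t})^\nu$. By Lemma 1 and the Cauchy–Schwarz inequality, the square of the double sum in (9) is at most
$$\mathcal V\cdot\frac{\nu\lambda_2}{2c_-}\sum_{t<T}\big(1+\sqrt{2\mathcal D_t}\big)^\nu .$$
Square (9), use $(a+b)^2\le2a^2+2b^2$, and insert the bound on $\mathcal V$ from (8). This yields (6). ∎

**Remark 1.** The proof uses the recursion only through the form (7). That form persists if nodes keep any number of additional registers, initialized at zero and updated linearly from the registers, the local gradient and $\sum_j\Psi_{ij}^t(\cdot)$. The scalar coefficients must be predetermined and common to all nodes. So momentum or dual variables of this kind do not evade (6). Nonlinear processing of stored observations, such as a median of repeated transmissions, is outside the theorem.

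*Proof of Theorem 2.* We first count iterations. We have $\sum_mq^{(K-m)/2}\le2\kappa/\rho$ and $\sum_k(s_0s_k)^{1-\nu/2}\le CD^{2-\nu}$. Also $Kk_A\le C\ell^2/\rho$. Summing (3) gives the stated bound on $T$.

Call a window *bad* if the hypothesis of Lemma 4(b) holds at its start but the conclusion fails. Let $\mathcal A_m$ be the event that rounds $1,\dots,m$ contain no bad window. Then $\mathbb P(\mathcal A_K^c)\le CTe^{-\ell}$.

Let $\mathbf x_{(m)}$ be the state after round $m$, and put $a_m=\|\bar x_{(m)}-x^\star\|$. We claim that, on $\mathcal A_m$,
$$\|\tilde{\mathbf x}_{(m)}\|\le\varepsilon,\qquad a_m\le3\kappa R.\tag{10}$$
This holds for $m=0$. Assume it for $m-1$.

Each local gradient then has norm at most $6\kappa LR$. After the gradient iteration, the disagreement is at most $\varepsilon+3\kappa\sqrt ND\le s_0$. The distance of the average from $x^\star$ is at most
$$qa_{m-1}+\rho\varepsilon.\tag{11}$$

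For $k<k_A$ we have $s_k>\varepsilon$, so $h_k\le(3+h_*)s_k/\varepsilon$. Since $n_{m,k}\ge C_1\ell/\varepsilon^2$, the error term in Lemma 4(b) is at most $Cs_k/\sqrt{C_1}$, with $C$ independent of $C_1$. Choose $C_1\ge N$ so large that this term is at most $(r-r^2)s_k$, and its sum over $k$ is at most $D/2=\rho R$.

Window $k$ then takes disagreement at most $s_k$ to disagreement at most $s_{k+1}$. Also $a_m\le3\kappa Rq+\rho\varepsilon+\rho R\le3\kappa R$. This proves (10). The same estimates show that, on $\mathcal A_K$, we have $\|\tilde{\mathbf x}^t\|\le CD$ and $\|\mathbf x^t-\mathbf x^\star\|\le CR$ at all times.

It remains to bound the final error. By Lemma 4(a), the windows of round $m$ add a conditionally centered vector to the average. Its conditional second moment is at most
$$C\sum_{k<k_A}\frac{s_k^{2-\nu}+1}{n_{m,k}}\le C\rho\varepsilon^2\Big(q^{-(K-m)/2}\sum_kr^{k(1-\nu/2)}+\frac{k_A}\ell\Big)\le C\rho\varepsilon^2q^{-(K-m)/2}.$$
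Put $Y_m=\mathbb E[a_m^21_{\mathcal A_m}]$. Use $\mathcal A_m\subseteq\mathcal A_{m-1}$, then (11), and then $(qa+\rho\varepsilon)^2\le qa^2+\kappa\rho\varepsilon^2$. This gives
$$Y_m\le qY_{m-1}+C\rho\varepsilon^2q^{-(K-m)/2}.$$
Consequently,
$$Y_K\le e^{-\ell}\kappa^2R^2+C\rho\varepsilon^2\sum_mq^{(K-m)/2}\le C\varepsilon^2 .$$
On $\mathcal A_K$, we have $\|\mathbf x^T-\mathbf x^\star\|^2\le Na_K^2+\varepsilon^2$. By Lemma 3, the complement of $\mathcal A_K$ contributes at most $C\varepsilon^2$ to each $\mathcal E_t$ and $\mathcal D_t$. ∎

**Remark 2.** Suppose Assumption 4 is replaced by $\mathbb E\xi^2<\infty$. The bound in Lemma 4(a) becomes $C/n$, and the first term in (3) can be dropped. With $D=R$, the same proof gives $T\le C\ell^3/\varepsilon^2$. Thus link symmetry alone causes no polynomial dependence on $R$.

*Proof of Theorem 3.* Let $\mathbf x_{(m)}$ be the state after round $m$. Call a pair routine bad if the hypothesis of Lemma 6 holds at its start but the conclusion fails. The probability that some routine is bad is at most $CTe^{-\ell}$. We work on the complementary event.

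A round contains $S|E|\le C\ell$ pair routines. Their error bounds from Lemma 6 add up to at most
$$C\ell\Delta\le C\varepsilon\sqrt{(1+\ln C_2)/C_2},$$
with $C$ independent of $C_2$. Fix $C_2\ge10^6$ so that this is at most $\varepsilon/2$.

We show by induction that $\|\mathbf x_{(m)}-\mathbf x^\star\|\le\kappa\sqrt NR$. This is true for $m=0$. Assume it for $m$, and put $\mathbf y=\mathbf x_{(m)}-\nabla F(\mathbf x_{(m)})/L$. The gradient step does not increase the distance to $(\theta_1,\dots,\theta_N)$, so $\|\mathbf y\|\le4\kappa\sqrt NR=B/2$.

Exact pairwise averaging is linear and nonexpansive, so the errors of successive routines at most add. Each routine of the round therefore starts from a state of norm at most $B/2+1$, and Lemma 6 applies to it. Since $\mathbf A^S-\mathbf J=(\mathbf A-\mathbf J)^S$,
$$\|\mathbf x_{(m+1)}-\mathbf J\mathbf y\|\le\|\mathbf A-\mathbf J\|^SB/2+\varepsilon/2\le\varepsilon .$$

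The map $\mathbf x\mapsto\mathbf J(\mathbf x-\nabla F(\mathbf x)/L)$ fixes $\mathbf x^\star$ and is $(1-1/\kappa)$-Lipschitz. Hence
$$\|\mathbf x_{(m+1)}-\mathbf x^\star\|\le(1-1/\kappa)\|\mathbf x_{(m)}-\mathbf x^\star\|+\varepsilon .$$
This closes the induction. It also bounds the final error by $e^{-\ell}\kappa\sqrt NR+\kappa\varepsilon\le C\varepsilon$. By Lemma 6, all intermediate errors are at most $CR$.

With $C_2$ fixed, we have $W\le C\ell$. There are $O(\ell^2)$ pair routines, each of length $O(\ell^3n)$. Thus $T\le C\ell^5n\le C\ell^{10}/\varepsilon^2$. Lemma 3 accounts for the exceptional event. ∎

## 5 Examples

Both examples are analytical.

**Example 1.** Consider the algorithm of [1], with $a,b,\delta$ and $\Psi$ chosen independently of $R$, on the instance of Theorem 1. Only finitely many factors $1-\mu a/(s+1)$ exceed one in modulus, so the $\gamma_t$ are bounded uniformly in $t$ and $T$. Also $|\varphi_{ij}^t|\le b\|\Psi\|_\infty(t+1)^{-\delta}$. Inequality (9) gives
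$$R/2\le2\sqrt{\mathcal E_T}+C'T^{1-\delta},$$
with $C'$ independent of $R$ and $T$. Hence $\mathcal E_T\ge R^2/64$ for all $T\le(R/(4C'))^{1/(1-\delta)}$.

**Example 2.** The first experiment in [1] uses $p(u)=0.525(1+|u|)^{-2.05}$ and $\delta=0.51$, so $\nu=1.05$. Fix a target MSE, and require the MSE to stay below a sufficiently large constant times $R^2$ during the run. As $R\to\infty$, the worst-case numbers of iterations are as follows.

| Method | Iterations |
|---|---|
| Algorithm of [1] with fixed parameters | $\Omega(R^{2.04})$ |
| Best link-symmetric method | $\Theta(R^{0.95})$ |
| Algorithm B | $O(\ln^{10}R)$ |

## 6 Conclusion

Under noise of tail index $\nu<2$, link-symmetric methods of the form (2) with transient MSE $O(R^2)$ need order $R^{2-\nu}$ iterations to reach a fixed accuracy, and this order is attainable. Letting the ends of a link take turns reduces the cost to a power of $\ln R$, for every symmetric noise density.

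Both constructions use a synchronized schedule tuned to known problem bounds, and they guarantee accuracy at its final time. Algorithm B is meant as a separating example, and its constants and logarithmic power are not optimized. We have not determined the sharp dependence on the graph, or whether monotone nonlinearities can replace the sines for general costs.
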